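\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\title{Gated Competition Test: The Exact Price of Merging Separately Obtained Discoveries}
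\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff and target-decoy filters are often run separately in $d$ groups, and their discoveries are then merged. To keep the false discovery rate (FDR) of the merged list at $\alpha$, the standard filter must run at a level of order $\alpha/\log d$. We show that this is so even for independent groups. We then determine what merging costs when each group may use any procedure that sees only its own data. For independent groups, the cost is one significance test per group, of size of order $1/d$, of the hypothesis that every local FDR equals $\alpha$. Every valid procedure contains such a test. Conversely, we turn any monotone test of this kind into a randomized gated filter whose union controls the FDR in finite samples, with no further division of the level. The two results give an all-or-nothing law for an explicit Kullback--Leibler measure of the evidence in a group. Above $\log d$, the gated filter keeps, with high probability, every discovery of the uncorrected filter at level $(1-o(1))\alpha$. Below $\log d$, every valid procedure reports nothing in almost all groups. Under arbitrary dependence between groups the answer is different: merging then forces a bound on the false discovery proportion that fails with probability $O(1/d)$.
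\end{abstract}

\section{Introduction}
\label{sec:intro}

A multiple testing procedure that rejects $R$ hypotheses, $V$ of them true nulls, has false discovery proportion (FDP) and false discovery rate \cite{bh}
\[
\FDP=\frac{V}{1\vee R},\qquad \FDR=\EE[\FDP].
\]
Target-decoy competition \cite{elias,he} and the knockoff filter \cite{bc,mx} control the FDR without p-values. Each hypothesis competes against an artificial control, and the wins of the controls estimate the number of false discoveries. Deng and Fu \cite{df} call such procedures competition tests.

Hypotheses often come in groups, such as laboratories, phenotypes or peptide modifications. Each group is analysed by itself and the lists are pooled afterwards. Deng and Fu show that the pooled list need not control the FDR, and they identify the inability to split, merge or update an analysis as a structural weakness of competition tests. Their group competition (GC) test restores control for $d$ groups by lowering every local level to order $\alpha/\log d$. They prove that their filter needs a correction of this order under arbitrary dependence.

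We ask how much of this loss belongs to the filter and how much to merging itself. Call a procedure \emph{local} if the decisions in each group use only that group's data. Locality is forced when analyses are published separately, or when a finished list cannot be revised. The problem is to find the most that local procedures can discover while their union controls the FDR.

Most methods for grouped hypotheses are not local. Group-walk \cite{groupwalk}, the graphical knockoff filter \cite{lm}, weighted e-values \cite{lz}, the consistent filter of \cite{df} and the integration method of \cite{df2} all set each threshold with data from the other groups. The procedure of Benjamini and Bogomolov \cite{bb} uses the number of selected groups and controls a different error rate. Efron \cite{efron} justifies separate analyses for the Bayesian false discovery rate, which gives no frequentist guarantee for the union.

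The closest local method is exceedance control. If each group keeps its FDP below $\alpha'$ with probability $1-\gamma/d$, using for example \cite{kr,luo,mbr}, then the union has $\FDR\le\alpha'+\gamma$. This is the strongest local guarantee we know of. We show that a guarantee of this type is unavoidable under arbitrary dependence, and that independent groups can do strictly better. Table~\ref{tab:compare} compares the methods.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\caption{Local procedures for $d\to\infty$ groups of size $m\asymp\log d$ with symmetry parameter $r\le1$. Here $\tau=\log d/\{m\log(1+1/r)\}$, and lower-order terms are omitted. The last row gives the group size needed for discoveries when every hypothesis wins its competition.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\hline
 & \textbf{GC test} & \textbf{Exceedance control} & \textbf{Gated test}\\
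\hline
\textbf{Dependence} & Arbitrary & Arbitrary & Basic independence\\
\textbf{Level within a group} & $\alpha r\log(1+1/r)/\log d$ & At most $(\alpha-\tau)/(1-\tau)$ & $\alpha$\\
\textbf{Group size needed} & $\frac{\log d}{\alpha\log(1+1/r)}$ & At least $\frac{\log d}{\alpha\log(1+1/r)}$ & $\frac{\log d}{\log(1+\alpha/r)}$ (optimal)\\
\hline
\end{tabular}
\end{table}

We make three contributions. First, we construct the gated competition test. Each group performs one test of size $1/d$, which we call its gate. The null hypothesis of the gate is that every local FDR is about $\alpha$. A group that passes the gate by a margin keeps the discoveries of an almost uncorrected filter, and the union controls the FDR in finite samples (Theorem~\ref{thm:main}). Groups may have different sizes and symmetry parameters, and they may be added indefinitely.

Second, we prove that every valid local procedure contains such a gate (Theorem~\ref{thm:nec}). This yields a sharp threshold (Theorem~\ref{thm:sharp}). Merging is asymptotically free for groups whose evidence exceeds $\log d$, and it removes all power from groups whose evidence is smaller.

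Third, we show that both a new filter and independence are needed. The standard filter gains nothing from independence, even in the leading constant (Proposition~\ref{pro:gc}). Under arbitrary dependence, every local procedure must lower its level in groups of size $O(\log d)$ (Theorem~\ref{thm:dep} and Corollary~\ref{coro:dep}).

Section~\ref{sec:setup} states the problem. Section~\ref{sec:gated} gives the construction, and Section~\ref{sec:price} gives the lower bounds and the threshold. The proofs are in the appendix.

\section{Competition Tests and the Merging Problem}
\label{sec:setup}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$. For $l\in\{0,1\}^m$, the vectors $l^{j\to0}$ and $l^{j\to1}$ are obtained by setting coordinate $j$ to $0$ and to $1$. A function of $l$ is \emph{increasing} if it is nondecreasing in each coordinate. The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$ is $\kl(x,y)$. Under $\PP_\theta$, the labels are independent and each equals $0$ with probability $\theta$. Logarithms are natural, $\alpha\in(0,1)$ is the target level, and $t=\log d$ with $d\ge2$.

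\subsection{Competition statistics and local procedures}

Each hypothesis has a score and a binary label. We call it a \emph{target} if its label is $1$ and a \emph{decoy} if its label is $0$. The following model is that of \cite{df}.

\begin{Def}
\label{def:cs}
The pair $(\bW,\bL)\in\RR^m\times\{0,1\}^m$ is a competition statistic with null set $\cH_0$ and symmetry parameter $r>0$ if
\begin{equation}
\label{eq:sym}
\PP\{L_j=1\mid\bW,\bL_{-j}\}=r\,\PP\{L_j=0\mid\bW,\bL_{-j}\},\qquad j\in\cH_0.
\end{equation}
A family $(\bW_i,\bL_i)$, $i\in[d]$, of competition statistics with parameters $r_i$ has \emph{basic independence} if \eqref{eq:sym} still holds in each group after conditioning also on the scores and labels of all other groups.
\end{Def}

Condition \eqref{eq:sym} says that, given the scores and the non-null labels, the null labels are independent Bernoulli variables with mean $\pi=r/(1+r)$. Nothing is assumed about the scores or the non-null labels. Independent groups have basic independence. By \emph{arbitrary dependence} we mean that only \eqref{eq:sym} is assumed, within each group.

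Within a group we number the hypotheses by decreasing score and break ties by their original index. Let $R_+(s)$ and $R_-(s)$ count the targets and the decoys with score at least $s$. The standard competition filter $\cC_x$ at level $x$ finds the smallest score $s$ with
\[
\frac{r\{1+R_-(s)\}}{1\vee R_+(s)}\le x
\]
and rejects the targets with score at least $s$. It rejects nothing if there is no such score. In a single group its FDR is at most $x$ \cite{bc,df}.

\begin{Def}
A \emph{local procedure} for group $i$ is a set $\cR_i\subseteq\{j:L_{ij}=1\}$ computed from $(\bW_i,\bL_i)$ and from private random numbers, which are independent of everything else. It may also use $i$, $d$, $r_i$ and $\alpha$.
\end{Def}

\subsection{The standard filter does not merge}

\begin{Pro}
\label{pro:gc}
Let all groups have parameter $r$ and use $\cC_x$, and put $m=\lceil r/x\rceil$. For each $k\in[m]$ there are $d$ independent groups for which the union has
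\begin{equation}
\label{eq:gc}
\FDR=\frac km\left\{1-(1-\pi^k)^d\right\}.
\end{equation}
As $d\to\infty$, the supremum of the levels $x$ at which the union always has $\FDR\le\alpha$ is
\[
(1+o(1))\,\frac{\alpha\,r\log(1+1/r)}{\log d},
\]
both for independent groups and under arbitrary dependence.
\end{Pro}

That this level suffices is also contained in \cite[Corollary 3.4]{df}. On the other hand, \cite[Theorem 4.1]{df} states that a level not depending on $d$ suffices under basic independence. That statement cannot hold as written, because \eqref{eq:gc} with $k=m$ tends to $1$ for every fixed $x$. To profit from independence we need a different filter.

\section{Gated Competition Test}
\label{sec:gated}

\subsection{Mergeable procedures}

We first replace local FDR control by a property that adds up over groups.

\begin{Def}
\label{def:merge}
A local procedure is $(\alpha,\delta)$-\emph{mergeable} if, for every competition statistic with its parameter $r$ and every integer $c\ge0$,
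\[
\EE\left[\frac{V-\alpha R}{1\vee(c+R)}\right]\le\delta .
\]
\end{Def}

The integer $c$ stands for the unknown number of discoveries made elsewhere.

\begin{Lemma}
\label{lem:merge}
Under basic independence, a union of $(\alpha,\delta_i)$-mergeable procedures has $\FDR\le\alpha+\sum_i\delta_i$.
\end{Lemma}

The next lemma reduces mergeability to an inequality on the cube $\{0,1\}^m$. Its proof uses the flip-one argument of \cite{bcs}, and it uses monotonicity in the way familiar from online testing \cite{jm}.

\begin{Lemma}
\label{lem:balance}
Fix $a,\zeta\ge0$ and $\eps\in[0,1)$. For each value of the scores, let $p_j:\{0,1\}^m\to[0,1]$, $j\in[m]$, be functions such that $p_j(l)$ does not depend on $l_j$. Assume the following for all $l$.
\begin{enumerate}
\item (Balance) $\sum_{j:l_j=0}p_j(l)\le a\sum_{j:l_j=1}p_j(l)+\zeta$.
\item (Near monotonicity) There are increasing functions $v_j$ with $0\le v_j\le p_j$ and $\sum_j\{p_j(l)-v_j(l)\}\le\eps$.
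\end{enumerate}
Reject each target $j$ independently with probability $p_j(\bL)$. This procedure is $\bigl(\frac{ra}{1-\eps},\frac{r\zeta}{1-\eps}\bigr)$-mergeable, and it satisfies $\EE V\le ra\,\EE R+r\zeta$.
\end{Lemma}

The difficulty is to make $\zeta$ of order $1/d$ while keeping $p_j=1$ on the discoveries of the uncorrected filter.

\subsection{The gated filter and its FDR bound}

For $x\in(0,1]$ put
\[
\theta_r(x)=\frac{x}{r+x}.
\]
We call $\PP_{\theta_r(x)}$ the \emph{boundary law} at level $x$. It is the law of the labels in a two-group model in which each target is null with posterior probability exactly $x$. Under the boundary law at level $\alpha$, no choice of targets has posterior expected FDP below $\alpha$. The gate tests this law.

\begin{Def}
\label{def:gate}
A \emph{gate} of length $n$ is an increasing function $G:\{0,1\}^m\to\RR$ that depends only on the labels of rank at most $n$ and changes by at most $1$ when one label is changed. It may depend on the scores. Its \emph{size} at $\theta$ is $\PP_\theta\{G>0\}$.
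\end{Def}

Any nontrivial test whose rejection region $A$ is an increasing event in the first $n$ labels gives a gate of the same size. Take $G(l)$ to be the least number of targets that must be turned into decoys to leave $A$.

\begin{Def}
\label{def:filter}
Let $G$ be a gate of length $n$ and let $\eps\in(0,1/2]$. Put
\[
\theta=\theta_r(\alpha\ee^{-5\eps}),\qquad
\kappa=\frac{\eps\theta}{n},\qquad
b=\frac1\eps\log\frac{2n}{\eps\kappa},\qquad
\psi(s)=1\wedge\ee^{\eps(s-b)}.
\]
For $l\in\{0,1\}^m$ define
\begin{align*}
S_k(l)&=\theta k-\sum_{j\le k}(1-l_j),\qquad M_j(l)=\max_{j\le k\le m}S_k(l),\\
h_j(l)&=\one\{G(l)>0\}\,\psi\bigl(G(l)\wedge M_j(l)\bigr),\qquad v_j(l)=h_j(l^{j\to0}),\\
u_j(l)&=\PP_\theta\{G>0\mid \bL_{[j-1]}=l_{[j-1]},L_j=1\}-\PP_\theta\{G>0\mid \bL_{[j-1]}=l_{[j-1]},L_j=0\}.
\end{align*}
The \emph{gated filter} rejects each target $j$ independently with probability
\[
p_j(\bL)=1\wedge\{v_j(\bL)+\kappa u_j(\bL)\}.
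\]
\end{Def}

The term $v_j$ supplies the power. The inequality $S_k\ge0$ says that the estimated FDP of the first $k$ hypotheses is at most $\alpha\ee^{-5\eps}$. Thus $v_j$ is a smoothed standard filter that is switched on gradually behind the gate. The exponential smoothing and the use of a distance to the boundary are borrowed from differential privacy \cite{dl}.

The term $\kappa u_j$ supplies the validity. The $u_j$ are the stakes of a gambler who starts with capital $\PP_\theta\{G>0\}$, bets on the labels at odds that are fair under $\PP_\theta$, and ends with capital $\one\{G>0\}$. This representation of a test is classical \cite{sv}. We use the stakes as rejection probabilities, which gives a fractional form of alpha-investing \cite{fs}. Whenever the gate is open, the gambler's winnings cover the imbalance of the $v_j$. Only the initial capital is charged to the global error.

\begin{Thm}
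\label{thm:main}
Let every group use a gated filter with a common $\eps$ and its own parameter $r_i$. Suppose that, for all values of the scores, the gate of group $i$ has size at most $\gamma_i$ at $\theta_{r_i}(\alpha\ee^{-5\eps})$, where $\sum_i\gamma_i\le1$.
\begin{enumerate}
\item Under basic independence, the union over any fixed set of groups has $\FDR\le\alpha$.
\item Under arbitrary dependence, the same union satisfies $\EE V\le\alpha(\EE R+\eps)$.
\item In any group with $G(\bL)\ge b+1$ and $S_k(\bL)\ge b+1$, all targets of rank at most $k$ are rejected.
\end{enumerate}
\end{Thm}

The number of groups enters only through the gates. With $\gamma_i=1/d$, part 1 gives FDR control in each group, in each fixed collection of groups and overall. With a summable sequence, such as $\gamma_i\propto1/\{i\log^2(i+1)\}$, the value of $d$ need not be known. New groups can then be added without revising any earlier list.

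One cannot simply run the standard filter whenever a test of the boundary law rejects. Take $m=\lceil t/\log(1+\alpha/r)\rceil$ and the test that rejects when all $m$ labels equal $1$. Its size at $\theta_r(\alpha)$ is at most $1/d$. If each group has $k=\lfloor\log(d/t)/\log(1/\pi)\rfloor$ nulls and all other labels are $1$, then \eqref{eq:gc} holds for this rule when $d$ is large. Its FDR tends to
\[
\frac{\log(1+\alpha/r)}{\log(1+1/r)}>\alpha ,
\]
and this limit tends to $1$ as $r\to0$.

\subsection{A default gate}

We now give a gate that needs no knowledge of the signal. Put
\[
\eps=\tfrac12\wedge t^{-1/4},\qquad K=\lceil1/\eps\rceil,\qquad n=\lceil t^2\rceil,\qquad \Lambda=\log\frac{K}{1-\theta}.
\]
Let $\mathcal A$ be the set of nondecreasing sequences $\boldsymbol a=(a_j)_{j\le n\wedge m}$ with values in $\{\theta/K,2\theta/K,\dots,\theta\}$. Define the isotonic likelihood ratio statistic
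\[
J(l)=\max_{\boldsymbol a\in\mathcal A}J_{\boldsymbol a}(l),\qquad
J_{\boldsymbol a}(l)=\sum_{j\le n\wedge m}\left\{l_j\log\frac{1-a_j}{1-\theta}+(1-l_j)\log\frac{a_j}{\theta}\right\}.
\]
The \emph{default gated filter} uses $G=\{J-t-K\log(n+1)\}/\Lambda$. Write $\alpha_d=\alpha\ee^{-6\eps}$, so that $\alpha_d\to\alpha$.

\begin{Coro}
\label{coro:default}
The default $G$ is a gate of size at most $1/d$, so the union of $d$ default gated filters has $\FDR\le\alpha$ under basic independence. Let
\[
\Delta=K\log(n+1)+(b+1)\Lambda=O(t^{1/4}\log^2t).
\]
For $d\ge d_0(\alpha,r)$ and every group size, the output of a group contains that of $\cC_{\alpha_d}$ whenever $J(\bL)\ge\log d+\Delta$.
\end{Coro}

This filter can be run in polynomial time. The statistic $J$ is computed by dynamic programming, and the $u_j$ need not be computed. For each $j$, draw the labels after $j$ afresh from $\PP_\theta$, and replace $u_j$ by the indicator that label $j$ then decides whether $G>0$. The resulting rejection probabilities still satisfy \eqref{eq:sandwich} below, which is all that the proof uses of the formula for $p_j$.

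\section{The Exact Price of Merging}
\label{sec:price}

In this section all groups have the same parameter $r$. Both $r$ and $\alpha$ are fixed as $d\to\infty$. A family of local procedures is \emph{valid} if its union has $\FDR\le\alpha$ whenever the groups are independent competition statistics. The procedures may differ between groups and need not be threshold rules.

\subsection{Every valid procedure has a gate}

\begin{Thm}
\label{thm:nec}
Let $\cR_1,\dots,\cR_d$ be a valid family and let $\alpha<\alpha_+\le1$. Fix any scores, and let all labels be independent with $\PP\{L_{ij}=0\}\ge\theta_r(\alpha_+)$. Then
\[
\sum_{i=1}^d\PP\{\cR_i\ne\emptyset\}\le\log\frac{\alpha_+}{\alpha_+-\alpha}.
\]
\end{Thm}

The event that a group reports anything is therefore a test of the boundary law with average size $O(1/d)$. Theorem~\ref{thm:main} is a converse for monotone tests, up to the margin $b+1$ and a small change of level. The role of the smallest local FDR here is related to the critical level of Chi \cite{chi}.

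\subsection{An all-or-nothing law}

For the power analysis, suppose that all labels are independent given the scores. Let $\eta_{ij}$ be the conditional probability that the hypothesis of rank $j$ in group $i$ is a decoy. Define the \emph{evidence} of group $i$ at level $x$ by
\[
I_i(x)=\sum_{j:\ \eta_{ij}<\theta_r(x)}\kl\bigl(\eta_{ij},\theta_r(x)\bigr).
\]
Only the hypotheses with $r\eta_{ij}/(1-\eta_{ij})<x$ contribute. This ratio is the local FDR as estimated by decoys.

\begin{Thm}
\label{thm:sharp}
Fix $c\in(0,1)$ and $0<\alpha_-<\alpha<\alpha_+\le1$. The following statements hold conditionally on the scores, uniformly over the group sizes and the $\eta_{ij}$.
\begin{enumerate}
\item Suppose that $\eta_{ij}$ is nondecreasing in $j$ and $I_i(\alpha_-)\ge(1+c)\log d$. With probability $1-o(1)$, the default gated filter makes every discovery that $\cC_{\alpha_d}$ makes in group $i$.
\item For every valid family, the expected number of groups with $I_i(\alpha_+)\le(1-c)\log d$ that make any discovery is $O(d/\log d)$.
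\end{enumerate}
\end{Thm}

Part 2 applies even to procedures designed for the given $\eta_{ij}$. The filter in part 1 does not know them. In the usual mixture model the two conditions meet.

\begin{Coro}
\label{coro:iid}
Let the score-label pairs of all hypotheses be i.i.d.\ from a fixed law, with $\eta(w)=\PP\{L=0\mid W=w\}$ nonincreasing. Let each group have size $m$, where $m/\log d\to\lambda\in(0,\infty)$, and put
\[
\mathcal I(x)=\EE\left[\kl\bigl(\eta(W),\theta_r(x)\bigr)\one\{\eta(W)<\theta_r(x)\}\right].
\]
If $\lambda\mathcal I(\alpha)>1$, the default gated filters miss, in expectation, only $o(dm)$ of the discoveries of the uncorrected filters $\cC_{\alpha_d}$. If $\lambda\mathcal I(\alpha)<1$, every valid family makes $o(dm)$ discoveries in expectation.
\end{Coro}

When $\mathcal I(\alpha)>0$, the law of large numbers shows that the uncorrected filters make order $dm$ discoveries for every $\lambda$. The fraction of these that can be kept thus jumps from $0$ to $1$ at $\lambda=1/\mathcal I(\alpha)$.

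\subsection{Arbitrary dependence}

The gated filter works because rare groups with a large FDP are accompanied by many groups with a small one. Dependence can separate the two kinds, and then each group must protect itself.

\begin{Thm}
\label{thm:dep}
Suppose that all $d$ groups use the same local procedure, and that the union has $\FDR\le\alpha$ under arbitrary dependence. Then, for every competition statistic and every $\xi\in(0,1)$, the FDP of that procedure in a single group satisfies
\[
\PP\left\{\EE[\FDP\mid\bW,\bL]>\frac{\alpha}{1-\xi}\right\}<\frac1{\xi d}.
\]
\end{Thm}

For a nonrandomized procedure this is exceedance control. It is a converse to the union bound described in Section~\ref{sec:intro}.

\begin{Coro}
\label{coro:dep}
In the setting of Theorem~\ref{thm:dep}, let $r\le1$ and $\tau=1\wedge[\log d/\{m\log(1+1/r)\}]$. Uniformly over competition statistics of size $m$, the procedure satisfies, in a single group,
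\[
(1-\tau)\,\FDR+\tau\,\PP\{R>0\}\le\alpha+o(1).
\]
\end{Coro}

A group that reports with probability tending to one therefore needs $\tau\le\alpha+o(1)$, and its FDR is at most $(\alpha-\tau)/(1-\tau)+o(1)$. This is bounded away from $\alpha$ whenever $m=O(\log d)$. When all labels equal $1$, the required group size exceeds that for independent groups by a factor of at least $\log(1+\alpha/r)/\{\alpha\log(1+1/r)\}$. The factor is about $1.44$ for $r=1$ and small $\alpha$. It tends to $1/\alpha$ as $r\to0$, that is, with many decoys per hypothesis.

\section{Conclusion and Discussion}

Competition tests on independent groups can be merged without communication and with asymptotically no reduction of their level. The multiplicity of the groups is paid once, in a test of the boundary law. The evidence this test requires is $\log d$ to first order, and no local procedure requires less. Under arbitrary dependence, exceedance control takes the place of the gate.

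The FDR guarantee holds in finite samples, but the optimality statement is asymptotic. We have not optimized the factor $\ee^{-5\eps}$ or the margin $b$, and both are costly for small $d$. We report no numerical study. When the groups can share data, the non-local methods cited in Section~\ref{sec:intro} are not subject to our lower bounds. The guarantee also does not cover a set of groups chosen after their lists have been seen.

Two questions remain open. We showed that a simple nonrandomized gate fails, but we do not know whether randomization is necessary to reach the threshold. It would also be useful to find the corresponding threshold for separately run p-value procedures, to which Definition~\ref{def:merge} and Lemma~\ref{lem:merge} carry over for independent groups.

\appendix

\section{The Union of Standard Filters}

\begin{proof}[Proof of Proposition~\ref{pro:gc}]
Give each group $m=\lceil r/x\rceil$ hypotheses with fixed scores. Let $k$ of them be null and let the others have label $1$. A rejection requires $R_+\ge r/x$. Hence a group rejects exactly when all its labels equal $1$, which has probability $\pi^k$, and it then rejects all $m$ hypotheses. Every nonempty union has FDP $k/m$, which proves \eqref{eq:gc}.

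Let $k_d=\lfloor\log(d/t)/\log(1/\pi)\rfloor$ and $k=m\wedge k_d$. Then $(1-\pi^k)^d\le\ee^{-t}$, so $\FDR\ge(1\wedge k_d/m)(1-1/d)$. For large $d$, control at level $\alpha$ forces $r/x+1>m\ge(1-1/d)k_d/\alpha$. This is the upper bound on $x$, and it uses only independent groups.

For the lower bound on $x$ we use the supermartingale of \cite{kr}. Fix $0<\lambda<\log(1/\pi)$ and put $y=(t+\log t)/\lambda$. For large $d$ we have $\pi\ee^\lambda+(1-\pi)\ee^{-\lambda y}\le1$. Let $V_+(k)$ and $V_-(k)$ count the null targets and null decoys of rank at most $k$ in one group. Given that group's scores, $\exp\{\lambda V_+(k)-\lambda yV_-(k)\}$ is a nonnegative supermartingale. By Ville's inequality, $V_+(k)\le y\{1+V_-(k)\}$ for all $k$, except with probability at most $\ee^{-\lambda y}=1/(dt)$. When this holds, the FDP of $\cC_x$ is at most $xy/r$. The FDP of a nonempty union is a weighted average of the local FDPs. Thus $\FDR\le xy/r+1/t$ under arbitrary dependence. Since $\lambda$ may be arbitrarily close to $\log(1/\pi)=\log(1+1/r)$, the claim follows.
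\end{proof}

\section{FDR Control of the Gated Competition Test}

\subsection{Proofs of Lemmas~\ref{lem:merge} and~\ref{lem:balance}}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $V_i$ and $R_i$ be the counts in group $i$, and let $c_i=\sum_{k\ne i}R_k$. For the union,
\[
\FDP-\alpha\one\{R>0\}=\sum_i\frac{V_i-\alpha R_i}{1\vee(c_i+R_i)}.
\]
In the $i$th term, condition on all scores, on all labels except the null labels of group $i$, and on the private random numbers of the other groups. Then $c_i$ is constant. By basic independence the null labels of group $i$ are independent Bernoulli variables with mean $r_i/(1+r_i)$. So the conditional law of group $i$ is that of a competition statistic, and the term has expectation at most $\delta_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Condition on the scores. By \eqref{eq:sym}, every null $j$ and every function $z$ satisfy
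\begin{equation}
\label{eq:flip}
\EE[L_jz(\bL)]=r\,\EE[(1-L_j)z(\bL^{j\to1})].
\end{equation}
Taking $z=p_j$, summing over the nulls and using balance gives $\EE V\le ra\,\EE R+r\zeta$.

Now fix $c\ge0$ and let $f(x)=1/(c+1+x)$. With independent uniform variables $U_k$, put
\[
R(l)=\sum_kl_k\one\{U_k\le p_k(l)\},\qquad R^v(l)=\sum_kl_k\one\{U_k\le v_k(l)\}.
\]
Let $R_{-j}(l)$ be the first sum without its $j$th term. For fixed $l$, define
\[
w(l)=\EE f(R(l)),\qquad w^v(l)=\EE f(R^v(l)),\qquad z_j(l)=l_jp_j(l)\,\EE f(R_{-j}(l)).
\]
Then $z_j(l)$ is the conditional expectation of $\one\{j\text{ is rejected}\}/\{1\vee(c+R)\}$ given $\bL=l$. We need three inequalities.

First, $R_{-j}(l)\le R(l)$ gives
\begin{equation}
\label{eq:z1}
z_j(l)\ge l_jp_j(l)w(l).
\end{equation}
Second, let $l_j=0$. Since $p_k(l^{j\to1})\ge v_k(l^{j\to1})\ge v_k(l)$ for all $k$, we have $R_{-j}(l^{j\to1})\ge R^v(l)$. Therefore
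\begin{equation}
\label{eq:z2}
z_j(l^{j\to1})\le p_j(l)w^v(l).
\end{equation}
Third, pass from $R^v(l)$ to $R(l)$ by raising the success probability of one target at a time from $v_k$ to $p_k$. Let $Y$ be the sum of the other indicators at that step. The expectation of $f$ falls by $(p_k-v_k)\EE[f(Y)-f(Y+1)]$. Since $f(Y)\le2f(Y+1)$, this is at most $(p_k-v_k)\EE f(Y+1)$, and hence at most $p_k-v_k$ times the expectation before the step. Thus
\begin{equation}
\label{eq:z3}
w(l)\ge w^v(l)\prod_k\{1-(p_k(l)-v_k(l))\}\ge(1-\eps)w^v(l).
\end{equation}

By \eqref{eq:flip}, \eqref{eq:z2} and \eqref{eq:z3},
\[
\EE\frac{V}{1\vee(c+R)}=\sum_{j\in\cH_0}\EE z_j(\bL)\le\frac r{1-\eps}\,\EE\Bigl[w(\bL)\sum_{j:L_j=0}p_j(\bL)\Bigr].
\]
By balance, \eqref{eq:z1} and $w\le1$, the last expectation is at most
\[
a\sum_j\EE z_j(\bL)+\zeta=a\,\EE\frac{R}{1\vee(c+R)}+\zeta .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{coro:default}}

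\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix one group and its scores, and write $A=\{G>0\}$. Since $A$ is increasing, $0\le u_j\le1$. Also $u_j=0$ for $j>n$. The $v_j$ are increasing and take values in $[0,1]$. Neither $u_j$ nor $v_j$ depends on $l_j$. From the definition of $p_j$,
\begin{equation}
\label{eq:sandwich}
v_j\le p_j\le v_j+\kappa u_j\le(1+\kappa)p_j .
\end{equation}
Near monotonicity follows, because $\sum_j(p_j-v_j)\le n\kappa\le\eps$.

It remains to verify balance. Fix $l$ and put $x_j=l_j-(1-\theta)$. Then $x_j=\theta$ for a target, $x_j=-(1-\theta)$ for a decoy, and $S_k=\sum_{j\le k}x_j$, with $S_0=0$.

\emph{Step 1: the stakes.} The increments of the Doob martingale of $\one_A$ under $\PP_\theta$ are $u_jx_j$. Hence $\sum_ju_jx_j=\one_A(l)-\PP_\theta(A)$, that is,
\begin{equation}
\label{eq:u}
(1-\theta)\sum_{l_j=0}u_j=\theta\sum_{l_j=1}u_j-\one_A(l)+\PP_\theta(A).
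\end{equation}

\emph{Step 2: the smoothed filter.} If $l\notin A$, then all $h_j(l)$ vanish. Let $l\in A$ and $\psi_G(s)=\psi(s\wedge G(l))$. This function is continuous and nondecreasing, and it tends to $0$ at $-\infty$. So $h_j(l)=\int\one\{M_j\ge s\}\,\mathrm d\psi_G(s)$. The set $\{j:M_j\ge s\}$ equals $[k(s)]$, where $k(s)$ is the largest $k\ge1$ with $S_k\ge s$, or $0$ if there is none. In both cases $S_{k(s)}\ge s\wedge0$. Since $G(l)>0$ and $b>0$,
\[
\sum_jx_jh_j=\int S_{k(s)}\,\mathrm d\psi_G(s)\ge\int_{-\infty}^0s\,\eps\ee^{\eps(s-b)}\,\mathrm ds=-\frac{\ee^{-\eps b}}\eps .
\]
For every $l$ we therefore have
\begin{equation}
\label{eq:h}
(1-\theta)\sum_{l_j=0}h_j\le\theta\sum_{l_j=1}h_j+\one_A(l)\frac{\ee^{-\eps b}}\eps .
\end{equation}

\emph{Step 3: removing a hypothesis's own label.} For a decoy, $v_j(l)=h_j(l)$. Let $j$ be a target and $l\in A$. Turning $j$ into a decoy lowers $G\wedge M_j$ by at most $1$. If $l^{j\to0}\in A$, it follows that $h_j(l)\le\ee^\eps v_j(l)$. If $l^{j\to0}\notin A$, then $j\le n$ and $G(l)\le1$, so $h_j(l)\le\psi(1)\le\ee^{\eps-\eps b}$. Substituting into \eqref{eq:h} gives
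\begin{equation}
\label{eq:v}
(1-\theta)\sum_{l_j=0}v_j\le\theta\ee^\eps\sum_{l_j=1}v_j+\one_A(l)\,\ee^{-\eps b}\left(\frac1\eps+\theta n\ee^\eps\right).
\end{equation}
Since $\eps\le1/2$, we have $1/\eps+\theta n\ee^\eps\le2n/\eps$. By the choice of $b$, the last term of \eqref{eq:v} is at most $\kappa\one_A(l)$.

\emph{Step 4: cancellation.} Add $\kappa$ times \eqref{eq:u} to \eqref{eq:v}. The terms in $\one_A(l)$ cancel, leaving
\[
(1-\theta)\sum_{l_j=0}(v_j+\kappa u_j)\le\theta\ee^\eps\sum_{l_j=1}(v_j+\kappa u_j)+\kappa\PP_\theta(A).
\]
We have $\kappa\le\eps\theta$, $1+\kappa\le\ee^\eps$ and $r\theta/(1-\theta)=\alpha\ee^{-5\eps}$. By \eqref{eq:sandwich}, balance holds in group $i$ with constants $a$ and $\zeta$ given by
\[
r_ia=\alpha\ee^{-3\eps},\qquad r_i\zeta=\alpha\ee^{-5\eps}\eps\gamma_i .
\]

Since $1/(1-\eps)\le\ee^{2\eps}$, Lemma~\ref{lem:balance} shows that the procedure of group $i$ is $(\alpha\ee^{-\eps},\alpha\ee^{-\eps}\eps\gamma_i)$-mergeable. Lemma~\ref{lem:merge} gives $\FDR\le\alpha\ee^{-\eps}(1+\eps)\le\alpha$, which is part 1. Part 2 follows by summing $\EE V_i\le r_ia\,\EE R_i+r_i\zeta$ over the groups.

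For part 3, let $j\le k$ be a target. Then $G(\bL^{j\to0})\ge b>0$ and $M_j(\bL^{j\to0})\ge S_k(\bL)-1\ge b$. Hence $v_j(\bL)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:default}]
With $x_j=l_j-(1-\theta)$ as above,
\begin{equation}
\label{eq:J}
J_{\boldsymbol a}(l)=\sum_j\lambda_jx_j-\sum_j\kl(\theta,a_j),\qquad \lambda_j=\log\frac{\theta(1-a_j)}{a_j(1-\theta)} .
\end{equation}
The $\lambda_j$ are nonincreasing and lie in $[0,\Lambda]$. So $J$ is increasing and changes by at most $\Lambda$ when one label changes, and $G$ is a gate. Each $\exp J_{\boldsymbol a}$ has mean $1$ under $\PP_\theta$, and $|\mathcal A|\le(n+1)^K$. Markov's inequality and a union bound give $\PP_\theta\{G>0\}\le\ee^{-t}=1/d$.

The value $\theta$ stays in a compact subset of $(0,1)$ that depends only on $\alpha$ and $r$. Hence $b=O(t^{1/4}\log t)$ and $\Lambda=O(\log t)$, which gives the order of $\Delta$.

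Suppose that $J(\bL)\ge t+\Delta$. Then $G(\bL)\ge b+1$. Summation by parts in \eqref{eq:J} gives $J\le\Lambda\max_{k\ge0}S_k$. So some rank $k^*$ satisfies
\[
k^*\ge S_{k^*}\ge b+1+t/\Lambda .
\]
By Theorem~\ref{thm:main}, all targets of rank at most $k^*$ are rejected. Now suppose that $\cC_{\alpha_d}$ makes a discovery and that its threshold lies at a rank $k>k^*$. By the definition of $\cC_{\alpha_d}$, at most $\theta_r(\alpha_d)k$ of the first $k$ hypotheses are decoys. Therefore, for some $c_1=c_1(\alpha,r)>0$,
\[
S_k\ge\{\theta-\theta_r(\alpha_d)\}k\ge c_1\eps t/\Lambda .
\]
The right side is of order $t^{3/4}/\log t$ and exceeds $b+1$ for large $d$. So all targets of rank at most $k$ are rejected as well.
\end{proof}

\section{Lower Bounds and the Sharp Threshold}

\subsection{Independent groups}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We generate the given labels from a two-group model. Consider a hypothesis with decoy probability $\eta\ge\theta_r(\alpha_+)$, so that $\alpha_+(1-\eta)/r\le\eta$. Independently over all hypotheses, draw its status and label with the probabilities
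\[
\begin{array}{c|cc}
 & \text{label }1 & \text{label }0\\ \hline
\text{null} & \alpha_+(1-\eta) & \alpha_+(1-\eta)/r\\
\text{non-null} & (1-\alpha_+)(1-\eta) & \eta-\alpha_+(1-\eta)/r .
\end{array}
\]
The labels have the prescribed law. Given all statuses, the groups are independent competition statistics with parameter $r$. Hence the union has $\EE[\FDP]\le\alpha$.

Given all labels and private random numbers, each target is null with probability $\alpha_+$. Hence $\EE[\FDP]=\alpha_+\PP\{\cR_i\ne\emptyset\text{ for some }i\}$. Put $\rho_i=\PP\{\cR_i\ne\emptyset\}$. Since the procedures are local,
\[
1-\frac\alpha{\alpha_+}\le\prod_i(1-\rho_i)\le\exp\Bigl(-\sum_i\rho_i\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} Drop the index $i$. By Corollary~\ref{coro:default}, it suffices to find $\boldsymbol a\in\mathcal A$ with $\PP\{J_{\boldsymbol a}\ge t+\Delta\}\to1$. Put $\theta_-=\theta_r(\alpha_-)$ and $c_0=\kl(\theta_-,\theta_r(\alpha))/2>0$. Since $\theta\to\theta_r(\alpha)$, we may assume that $\theta>\theta_-$.

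The ranks with $\eta_j<\theta_-$ form an initial segment $[s]$. Let $s'=s\wedge n$. For $j\le s'$ let $a_j$ be the smallest grid value that is at least $\eta_j$, and for $j>s'$ let $a_j=\theta$. Then $\boldsymbol a\in\mathcal A$, and the terms of $J_{\boldsymbol a}$ with $j>s'$ vanish. For $j\le s'$, the $j$th term has mean $\kl(\eta_j,\theta)-\kl(\eta_j,a_j)$. Since $\eta_j\le a_j$,
\[
\kl(\eta_j,a_j)\le\log\frac{1-\eta_j}{1-a_j}\le\frac{\theta}{K(1-\theta)}\to0 .
\]
The function $\eta\mapsto\kl(\eta,\theta)-\kl(\eta,\theta_-)$ is affine and decreasing, so
\[
\kl(\eta_j,\theta)\ge\kl(\eta_j,\theta_-)+\kl(\theta_-,\theta).
\]
For large $d$, the mean $\mu$ of $J_{\boldsymbol a}$ therefore satisfies
\[
\mu\ge\sum_{j\le s'}\kl(\eta_j,\theta_-)+c_0s' .
\]
If $s\le n$, then $\mu\ge I(\alpha_-)\ge(1+c)t$. If $s>n$, then $\mu\ge c_0t^2\ge(1+c)t$ for large $d$. The variance of $J_{\boldsymbol a}$ is at most $s'\Lambda^2/4\le\mu\Lambda^2/(4c_0)$. Since $\Delta=o(t)$, we also have $\mu-t-\Delta\ge c\mu/\{2(1+c)\}$ for large $d$. Chebyshev's inequality gives
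\[
\PP\{J_{\boldsymbol a}<t+\Delta\}=O(\Lambda^2/\mu)=O(t^{-1}\log^2t).
\]

\emph{Part 2.} Put $\theta_+=\theta_r(\alpha_+)$ and $K_0=1/(1-\theta_+)$. Let $P_i$ be the law of the labels in group $i$. Let $P_i'$ be the product law with decoy probabilities $\eta_{ij}\vee\theta_+$, and let $\rho_i$ be the probability that $\cR_i\ne\emptyset$ under $P_i'$. By Theorem~\ref{thm:nec}, $\sum_i\rho_i\le C$ with $C=\log\{\alpha_+/(\alpha_+-\alpha)\}$.

The log likelihood ratio $Z_i=\log(\mathrm dP_i/\mathrm dP_i')$ is a sum of independent terms $Z_{ij}\le\log K_0$, and its mean under $P_i$ is $I_i(\alpha_+)$. For $z\le\log K_0$, Taylor's theorem gives $z^2\le2K_0(\ee^{-z}-1+z)$. Also $\EE_{P_i}\ee^{-Z_{ij}}\le1$. Hence $\EE_{P_i}Z_{ij}^2\le2K_0\EE_{P_i}Z_{ij}$, and the variance of $Z_i$ is at most $2K_0I_i(\alpha_+)$. If $I_i(\alpha_+)\le(1-c)t$, then a change of measure and Chebyshev's inequality give
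\[
\PP\{\cR_i\ne\emptyset\}\le\rho_i\,\ee^{(1-c/2)t}+P_i\{Z_i>(1-c/2)t\}\le\rho_i\,d^{1-c/2}+\frac{8K_0}{c^2t}.
\]
The sum over these groups is at most $Cd^{1-c/2}+8K_0d/(c^2t)=O(d/\log d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:iid}]
The function $\mathcal I$ is continuous by dominated convergence. For fixed $x$, the law of large numbers gives $I_i(x)/t\to\lambda\mathcal I(x)$ in probability, and the law of $I_i(x)$ is the same for all $i$. Given the scores, the labels are independent and $\eta_{ij}$ is nondecreasing in the rank $j$.

If $\lambda\mathcal I(\alpha)>1$, choose $\alpha_-$ and $c$ with $\lambda\mathcal I(\alpha_-)>1+c$. By Theorem~\ref{thm:sharp}, the expected number of groups in which a discovery of $\cC_{\alpha_d}$ is missed is $o(d)$. If $\lambda\mathcal I(\alpha)<1$, choose $\alpha_+$ and $c$ with $\lambda\mathcal I(\alpha_+)<1-c$. The expected number of groups with any discovery is then $o(d)$. In both cases each such group contributes at most $m$.
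\end{proof}

\subsection{Arbitrarily dependent groups}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Let $Q$ be the law of a competition statistic with null set $\cH_0$, and let $B$ be the event in the theorem. Suppose that $Q(B)\ge1/(\xi d)$. Let $Q_0$ be obtained from $Q$ by setting all non-null labels to $0$. It satisfies \eqref{eq:sym} with the same null set, and under it every discovery is false. Put $\omega=\xi+(1-\xi)/d$ and define $Q_1$ by
\[
\xi Q_1=\omega Q-\frac{1-\xi}{d}\,Q(\,\cdot\mid B).
\]
The right side has total mass $\xi$. It is nonnegative because $(1-\xi)/\{dQ(B)\}\le\xi\le\omega$. So $Q_1$ is a probability measure.

Give every group the null set $\cH_0$, and couple the groups as follows. With probability $\xi$, draw every group from $Q_1$. Otherwise choose one group uniformly, draw it from $Q(\,\cdot\mid B)$, and draw all other groups from $Q_0$. Each group has marginal law $\omega Q+(1-\omega)Q_0$. This law satisfies \eqref{eq:sym}, because that condition is preserved by mixtures. Hence the union has $\FDR\le\alpha$.

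In the second scenario the other groups add only false discoveries, so the FDP of the union is at least that of the chosen group. Thus
\[
\FDR\ge(1-\xi)\,\EE_Q[\FDP\mid B]>\alpha,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:dep}]
Let $d$ be large, $\xi=1/t$ and $k=m\wedge\lfloor\log(d/t^2)/\log(1/\pi)\rfloor$. Then $k/m=\tau+o(1)$ uniformly in $m$. Let $Q$ be the law of a competition statistic with null set $\cH_0$.

For a fixed set $N$ of $k$ hypotheses, obtain $Q_N$ from $Q$ by replacing the labels in $N\setminus\cH_0$ with fresh independent Bernoulli$(\pi)$ variables. This is the law of a competition statistic with null set $\cH_0\cup N$. Since $r\le1$, each fresh label equals the old one with probability at least $\pi$. Hence $Q_N\ge\pi^kQ$ as measures.

Let $\FDP_N$ be the FDP computed with the null set $\cH_0\cup N$. Theorem~\ref{thm:dep}, applied to $Q_N$, gives
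\[
\EE_Q[\FDP_N]\le\frac\alpha{1-\xi}+\frac{\pi^{-k}}{\xi d}\le\frac{\alpha}{1-1/t}+\frac1t .
\]
The average of $\FDP_N$ over all sets $N$ of size $k$ is $(1-k/m)\FDP+(k/m)\one\{R>0\}$. Averaging the last display over $N$ proves the claim.
\end{proof}

\end{document}
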